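# Boundary feedback stabilization of Fisher's equation from an arbitrary window: the exact settling time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Fisher's equation on $(0,1)$ with a Dirichlet actuator at $x=1$, under static linear feedbacks that read the state only on a subinterval $(a,b)$. For every window and every level of instability, such a feedback stabilizes the linearized equation at any prescribed rate. It also stabilizes the nonlinear equation locally in $L^2(0,1)$ and, for compatible data, in $H^1(0,1)$. If $b<1$, there is a positive minimal settling time $T_{a,b}$: the linearized flow can be made arbitrarily small from time $T$ onward when $T>T_{a,b}$, and cannot when $T<T_{a,b}$. We determine this time exactly, in terms of an elliptic integral and one universal constant. The least gain and the least overshoot of the linearized system at decay rate $\mu$ are both $\exp((T_{a,b}+o(1))\mu)$ if $b<1$, and at most $e^{C\sqrt\mu}$ if $b=1$.

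## 1. Introduction

This paper concerns the controlled Fisher equation
$$
\begin{cases}u_t-u_{xx}-\alpha u+\beta u^2=0,&(x,t)\in(0,1)\times(0,\infty),\\ u(0,t)=0,\quad u(1,t)=U(t),&t>0,\\ u(x,0)=u_0(x),&x\in(0,1),\end{cases}\tag{1.1}
$$
with constants $\alpha,\beta\ge0$. The state is available only on a window $(a,b)$, where $0\le a<b\le1$, and the controller is linear and has no memory:
$$
U(t)=\int_a^bk(x)u(x,t)\,dx,\qquad k\in L^2(a,b).\tag{1.2}
$$
We ask which windows allow stabilization of the zero state, how fast, and at what cost.

Boundary stabilization from the full state goes back to Triggiani [1]. Explicit modal laws were found by Barbu [2] and Munteanu [3], and backstepping treats any level of instability on a rod [4]. Coron and Nguyen [5] obtained the decay rate $\mu$ with overshoot $e^{C\sqrt\mu}$; see [6, 7] for recent quantitative results. A full-state feedback can therefore make the solution as small as desired in as short a time as desired. With partial measurements, the usual approach is to add an observer [8, 9, 10]. Static laws with interior observation were studied in [11, 12] under algebraic conditions on the sensors and actuators.

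The law (1.2) appears in the numerical section of Liu, Hu and Munteanu [13]. They cut their full-state kernel off to $(a,1)$ and, for $\alpha=30$, observed stability when $a\le0.24$ and an apparent loss of it at $a=0.25$. This leaves open whether a given instability requires a window of some minimal size.

We prove that it does not: every window allows every decay rate. The restriction lies in the time needed. If $b<1$, there is a time $T_{a,b}>0$, given by (2.3), before which no choice of $k$ can bring the flow arbitrarily close to zero and keep it there. Any longer time suffices. The same number is the exact exponential growth rate of the least gain and of the least overshoot. Thus the cost $e^{C\sqrt\mu}$ survives precisely when the window touches the actuator. To our knowledge, neither this minimal time nor these asymptotics were known. The results are for the one-dimensional equation (1.1) and time-invariant laws (1.2), and the nonlinear statements are local.

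The idea is that a kernel of size $e^K$ supported away from the actuator behaves at best like a full-state feedback with input delay $1/(4\kappa K)$. Here $\kappa$ is a coefficient of the harmonic measure of the window in a complex square. A static law that moves the spectrum of the heat operator to $\operatorname{Re}s\le-\Lambda$ tolerates a delay of about $\theta_*/\Lambda$, where $\theta_*$ is a universal constant. Equating the two delays gives $T_{a,b}=1/(4\kappa\theta_*)$.

The square is the one in which reachable states of the heat equation are holomorphic [14, 15]. We also use Krein's extension theorem [16], Hermite's interpolation formula [17], and the classical discretization of logarithmic potentials [18].

Section 2 states the linear results and constructs the feedback. Section 3 proves the matching lower bounds. Section 4 treats the nonlinear equation, and Section 5 gives examples. Three auxiliary lemmas are proved in the Appendix.

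## 2. Stabilization of the linear equation

We write $\|\cdot\|$ and $\|\cdot\|_1$ for the norms of $L^2(0,1)$ and $H^1(0,1)$, and $\langle f,g\rangle=\int_0^1fg\,dx$, without conjugation. A *kernel* is a real function $k\in L^2(a,b)$, extended by zero. Set
$$
A_ku=u'',\qquad D(A_k)=\{u\in H^2(0,1):u(0)=0,\ u(1)=\langle k,u\rangle\}.
$$
Thus $A_0$ is the Dirichlet Laplacian, with eigenvalues $-\lambda_j$, where $\lambda_j=\pi^2j^2$. For $s\in\mathbb C$ we always write $z=\sqrt s$ with $\operatorname{Re}z\ge0$, and
$$
\varphi_s(x)=\frac{\sinh xz}{z},\quad d(s)=\varphi_s(1),\quad e_s=\frac{\varphi_s}{d(s)},\quad L_k(s)=\langle k,e_s\rangle,\quad\Delta_k=d\,(1-L_k).
$$
The function $\Delta_k$ is entire of order at most $1/2$. With $R_0(s)=(s-A_0)^{-1}$, we have
$$
(s-A_k)^{-1}f=R_0(s)f+\frac{\langle k,R_0(s)f\rangle}{1-L_k(s)}\,e_s.\tag{2.1}
$$
Since $\|e_s\|\to0$ as $s\to\infty$ in $|\arg s|\le3\pi/4$, the operator $A_k$ generates an analytic semigroup. Its resolvent is compact, and its eigenvalues are the zeros of $\Delta_k$, with eigenfunctions $\varphi_s$. The flow of the linearization of (1.1)–(1.2) is $S_k(t)=e^{\alpha t}e^{tA_k}$.

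Let $\theta_*$ be the supremum of the $\theta>0$ such that
$$
\int_0^\theta\!\!\int_0^\theta\frac{e^{|t-t'|}}{\sqrt{|t-t'|}}f(t)f(t')\,dt\,dt'\ge0\quad\text{for all real }f\in C_c^\infty(0,\theta).\tag{2.2}
$$
Lemma 6.1 shows that $1/2\le\theta_*\le3$. Let $\operatorname{sl}$ be the lemniscatic sine, the inverse of $y\mapsto\int_0^y(1-t^4)^{-1/2}dt$, and let $\varpi=2\int_0^1(1-t^4)^{-1/2}dt$. For $b<1$ define
$$
T_{a,b}=\frac{pq}{\varpi^2\theta_*}\int_0^p\frac{dt}{\sqrt{(p^2-t^2)(q^2-t^2)}},\qquad p=\operatorname{sl}^2\frac{\varpi(1-b)}2,\quad q=\operatorname{sl}^2\frac{\varpi(1-a)}2,\tag{2.3}
$$
and put $T_{a,1}=0$.

**Theorem 2.1.** *Let $\alpha\ge0$ and $0\le a<b\le1$.*

*(i) If $T>T_{a,b}$, then for every sufficiently large $\mu$ there is a kernel with $\|k\|\le e^{\mu T}$ and*
$$
\|S_k(t)\|\le e^{-\mu(t-T)},\qquad t\ge0.
$$

*(ii) If $0<T<T_{a,b}$, then $\inf_k\sup_{t\ge T}\|S_k(t)\|>0$, where the infimum is over all kernels.*

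The instability $\alpha$ and the rate $\mu$ affect the cost only through $\Lambda=\alpha+\mu$. Define the least gain and the least overshoot by
$$
\mathcal K(\Lambda)=\inf\{\|k\|:\ \operatorname{spec}A_k\subset\{\operatorname{Re}s\le-\Lambda\}\},\qquad
\mathcal M(\Lambda)=\inf_k\sup_{t\ge0}e^{\Lambda t}\|e^{tA_k}\|.
$$

**Theorem 2.2.** *Both quantities are finite for every $\Lambda$. If $b<1$, then*
$$
\lim_{\Lambda\to\infty}\frac{\log\mathcal K(\Lambda)}\Lambda=\lim_{\Lambda\to\infty}\frac{\log\mathcal M(\Lambda)}\Lambda=T_{a,b}.
$$
*If $b=1$, both are at most $e^{C\sqrt\Lambda}$ for $\Lambda\ge1$, with $C$ depending only on $a$.*

In this section we prove Theorem 2.1(i) and the upper bounds of Theorem 2.2. Since $\mathcal K$ and $\mathcal M$ are nondecreasing, we may increase $\Lambda$ by $O(\sqrt\Lambda)$ and assume that
$$
\Lambda=\pi^2(N+\tfrac12)^2,\qquad N\text{ a large integer}.
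$$
It is then enough to prove the following.

**Proposition 2.1.** *If $b<1$ and $T>T_{a,b}$, there are kernels with $\|k\|\le e^{T\Lambda}$ and $\sup_te^{\Lambda t}\|e^{tA_k}\|\le e^{T\Lambda+o(\Lambda)}$ as $N\to\infty$. If $b=1$, both bounds can be replaced by $e^{C\sqrt\Lambda}$.*

Below, $c$ and $C$ are positive constants independent of $\Lambda$. Put
$$
\ell=\{\operatorname{Re}s=-\Lambda\},\qquad\Pi=\{\operatorname{Re}s\ge-\Lambda\},\qquad\Omega=\{\zeta:|\operatorname{Re}\zeta|+|\operatorname{Im}\zeta|<1\}.
$$
On $\ell$ we have $(\operatorname{Im}z)^2-(\operatorname{Re}z)^2=\Lambda$, hence $|\operatorname{Im}z|-\operatorname{Re}z\le\Lambda/|z|$. Our choice of $\Lambda$ therefore gives, for $s\in\ell$ and $\zeta\in\overline\Omega$,
$$
|s+\lambda_j|\ge1,\qquad|\sinh z|\ge ce^{\operatorname{Re}z},\qquad|e_s(\zeta)|\le Ce^{|\operatorname{Im}\zeta|\Lambda/|z|}\le Ce^{\sqrt\Lambda}.\tag{2.4}
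$$

**Lemma 2.1.** *Let $G$ be meromorphic, with $G(\bar s)=\overline{G(s)}$. Assume that $dG$ is holomorphic and zero-free on $\Pi$, that $G\to1$ at infinity in $\Pi$, and that $|G|\ge g_0>0$ on $\ell$. If a complex function $k\in L^2(a,b)$ satisfies*
$$
|1-L_k-G|\le\tfrac12|G|\quad\text{on }\ell,\tag{2.5}
$$
*then $\|e^{tA_{\operatorname{Re}k}}\|\le(1+C\Lambda\|k\|/g_0)e^{-\Lambda t}$ for $t\ge0$.*

*Proof.* Condition (2.5) is convex and invariant under $k\mapsto\bar k$, so we may take $k$ real. The maximum principle, applied to $\Delta_k/(dG)-1$, shows that $\Delta_k$ has no zero in $\Pi$.

We can therefore invert the Laplace transform in (2.1) along $\ell$. The first term gives the part of $e^{tA_0}$ with $\lambda_j>\Lambda$. For the second, use $|1-L_k|\ge g_0/2$, $\|R_0(s)\|\le C/(1+|\operatorname{Im}s|)$ and $\|e_s\|\le C(1+\operatorname{Re}z)^{-1/2}$. The last two bounds give $\int_\ell\|R_0(s)\|\|e_s\|\,|ds|\le C\Lambda$. ∎

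For $b<1$, let $E=[-b,-a]\cup[a,b]$. Let $w\in C(\overline\Omega)$ be harmonic in $\Omega\setminus E$, equal to $1$ on $E$ and to $0$ on $\partial\Omega$. By Lemma 6.2,
$$
w(1-\eta)=(\kappa+o(1))\operatorname{Re}\eta^2\quad(\eta\to0,\ |\arg\eta|\le\pi/4),\qquad T_{a,b}=\frac1{4\kappa\theta_*}.\tag{2.6}
$$
For $K\ge0$ and an odd entire function $f$, put $\|f\|_{(K)}=e^K\|f\|_{L^2(a,b)}+\max_{\overline\Omega}|f|$.

**Lemma 2.2.** *Let $b<1$ and $0<\varepsilon<1$.*

*(a) For $\zeta\in\overline\Omega$, $\ |f(\zeta)|\le C_\varepsilon e^{-(1-\varepsilon)Kw(\zeta)}\|f\|_{(K)}$.*

*(b) If a linear functional on odd entire functions satisfies $|\mathcal F(f)|\le\delta\|f\|_{(K)}$, there is a complex $k\in L^2(a,b)$ with $\|k\|\le\delta e^K$ and $|\mathcal F(e_s)-L_k(s)|\le C\delta e^{\sqrt\Lambda}$ on $\ell$.*

*Proof.* Let $\|f\|_{(K)}=1$. Cauchy's estimates bound every Sobolev norm of $f$ on $(a,b)$. The Gagliardo–Nirenberg inequality and oddness then give $|f|\le C_\varepsilon e^{-(1-\varepsilon)K}$ on $E$. The maximum principle for $\log|f|$ proves (a).

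For (b), embed $f\mapsto(e^Kf|_{(a,b)},f|_{\overline\Omega})$ in $L^2(a,b)\times C(\overline\Omega)$ with the sum norm. The Hahn–Banach theorem gives $k$ with $\|k\|\le\delta e^K$ and $|\mathcal F(f)-\langle k,f\rangle|\le\delta\max_{\overline\Omega}|f|$. Now apply (2.4). ∎

*Proof of Proposition 2.1 for $b=1$.* Take
$$
G(s)=\prod_{j\le N}\frac{s+2\Lambda-\lambda_j}{s+\lambda_j}=1-\sum_{j\le N}\frac{c_j}{s+\lambda_j}.
$$
It satisfies the assumptions of Lemma 2.1 with $g_0=1$. Since
$$
\prod_{i\le N,\,i\ne j}|i^2-j^2|=\frac{(N-j)!(N+j)!}{2j^2}\ge\frac{(N!)^2}{2N^2},
$$
we have $|c_j|\le e^{CN}$. The function $k_0=\sum_j(-1)^{j+1}c_j\sin(j\pi x)/(j\pi)$ satisfies $\langle k_0,e_s\rangle=1-G(s)$.

Apply Lemma 2.2, for the window $(a,(1+a)/2)$, to $\mathcal F(f)=\int_0^ak_0f$. Because $w$ has a positive minimum on $[0,a]$, we may take $\delta=e^{-2\sqrt\Lambda}$ and $K=C\sqrt\Lambda$. Adding the resulting function to $k_0\mathbf 1_{(a,1)}$ gives (2.5), with norm at most $e^{C\sqrt\Lambda}$. ∎

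*Proof of Proposition 2.1 for $b<1$.* By (2.6) and the positivity of $w$ in $\Omega$, we can fix $0<\theta'<\theta<\theta_*$, $\varepsilon\in(0,1)$ and $r\in(0,1/4]$ such that
$$
(1-\varepsilon)^2\kappa T\ge\frac{1+2r^2}{4\theta'},\tag{2.7}
$$
$$
w(1-\eta)\ge(1-\varepsilon)\kappa\operatorname{Re}\eta^2\ \ (|\eta|\le r,\ |\arg\eta|\le\tfrac\pi4),\qquad w\ge(1-\varepsilon)\kappa r^2\ \text{ on }[0,1-r].\tag{2.8}
$$
Set
$$
\tau=\theta'/\Lambda,\qquad n=\lceil\Lambda^{2/3}\rceil,\qquad P(s)=\prod_{j\le n}(s+\lambda_j).
$$
We write $O(\Lambda^{-\infty})$ for a quantity that is $O(\Lambda^{-M})$ for every $M$.

*Step 1. The target $G$.* Lemma 6.3 provides a real $\psi\in C_c^\infty([0,\infty))$, equal to $1$ on $[0,\theta]$, such that
$$
\operatorname{Re}\int_0^\infty e^{(1-i\xi)t}\psi(t)\,t^{-1/2}dt>0,\qquad\xi\in\mathbb R.\tag{2.9}
$$
For $\operatorname{Re}\sigma>0$ let $h_0(\sigma)=\int_\theta^\infty e^{-\sigma t}(1-\psi(t))\,dt/t$. Then
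$$
h_0'(\sigma)=\int_0^\infty e^{-\sigma t}\psi(t)\,dt-\frac1\sigma=\frac1\sigma\int_\theta^\infty e^{-\sigma t}\psi'(t)\,dt.\tag{2.10}
$$
So $h_0$ continues to $\mathbb C\setminus(-\infty,0]$, and $\sigma e^{h_0(\sigma)}$ is entire and zero-free. Define
$$
h(s)=\sum_{j\le n}h_0\Big(\frac{s+\lambda_j}\Lambda\Big),\qquad G=e^h,\qquad H=PG.
$$
Then $H$ is entire and zero-free.

Repeated integration by parts in (2.10) bounds $h_0'$, and integration along horizontal rays then bounds $h_0$. Using $\sum_je^{-\theta\lambda_j/\Lambda}\le C\sqrt\Lambda$, we get, for $s=x+i\xi$ and every $M$,
$$
|h(s)|+\Lambda|h'(s)|\le C_M\sqrt\Lambda\,\Big(1+\frac{|\xi|}\Lambda\Big)^{-M}e^{-\theta x/\Lambda}\quad\text{if }x\ge-2\Lambda,\ \max(x,|\xi|)\ge\Lambda.\tag{2.11}
$$
On $\operatorname{Re}\sigma\ge-1$, the function $\sigma e^{h_0(\sigma)}/(\sigma+2)$ has no zero and tends to $1$ at infinity. Its modulus thus lies between two positive constants, and
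$$
e^{-Cn}\le|G|\le(C\Lambda)^n\quad\text{on }\ell.\tag{2.12}
$$
Since $\lambda_{n+1}>\Lambda$, $G$ satisfies the assumptions of Lemma 2.1 with $g_0=e^{-Cn}$.

Let $m=H'/H$. We claim that there is $\varepsilon_0\in(0,1)$ such that, for $-(1+\varepsilon_0)\Lambda\le x\le-\Lambda$,
$$
\operatorname{Re}m(x+i\xi)>0\ \text{ for all }\xi,\qquad\operatorname{Re}m(x+i\xi)\ge c(\Lambda+|\xi|)^{-1/2}\ \text{ for }|\xi|\le\lambda_n.\tag{2.13}
$$
For large $|\xi|/\Lambda$, use
$$
\operatorname{Re}m=\sum_{j\le n}\frac{x+\lambda_j}{(x+\lambda_j)^2+\xi^2}+\operatorname{Re}h'.
$$
The negative terms and $h'$ contribute $O(\Lambda^{3/2}/\xi^2)$. With $Y=\min(|\xi|,\lambda_n)$, the terms with $Y/2\le\lambda_j\le Y$ contribute at least $cY^{3/2}/\xi^2$. This proves (2.13) for $|\xi|\ge C_1\Lambda$, for a suitable $C_1$.

For the remaining $\xi$, (2.10) gives
$$
\sqrt\Lambda\,m(\Lambda\sigma)=\int_0^\infty e^{-\sigma t}\psi(t)\Big(\Lambda^{-1/2}\sum_{j\le n}e^{-\lambda_jt/\Lambda}\Big)dt.
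$$
The bracket is at most $(4\pi t)^{-1/2}$, and converges to it because $n/\sqrt\Lambda\to\infty$. The integral thus converges locally uniformly in $\sigma$, and (2.9) completes the proof of (2.13).

The same two formulas show that
$$
|m|\le C\Lambda^{-1/2}\ \text{ for }x\ge-2\Lambda,\qquad\operatorname{Re}m(-\Lambda+i\xi)\le Cn^3/\xi^2\ \text{ for }|\xi|\ge\Lambda.\tag{2.14}
$$

*Step 2. A polynomial of the same size as $H$.* Let $d\nu=\pi^{-1}\operatorname{Re}m(-\Lambda+i\xi)\,d\xi$, a positive measure. The function $m$ is bounded in $\Pi$, and $sm(s)\to n$ as $s\to+\infty$. The Poisson formula gives $m(s)=\int(s+\Lambda-i\xi)^{-1}d\nu(\xi)$ and $\nu(\mathbb R)=n$. Since $H(s)\sim s^n$ as $s\to+\infty$,
$$
\log|H(s)|=\int\log|s+\Lambda-i\xi|\,d\nu(\xi),\qquad\operatorname{Re}s>-\Lambda.
$$
Define $\xi_l$ by $\nu((-\infty,\xi_l])=l-\frac12$, and put
$$
\zeta_l=-\Lambda+i\xi_l,\qquad W(s)=\prod_{l=1}^n(s-\zeta_l).
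$$
By (2.14), the $\xi_l$ are at least $c\sqrt\Lambda$ apart, and $|\xi_l|\le Cn^3$. Their counting function differs from the distribution function of $\nu$ by at most $\min(1,Cn^3/|\xi|)$. Integrating by parts, we find for $\operatorname{Re}s\ge1-\Lambda$ that
$$
\big|\log|W(s)/H(s)|\big|\le\int\frac{\min(1,Cn^3/|\xi|)}{|s+\Lambda-i\xi|}\,d\xi\le C\log\Lambda.
$$
For $-\Lambda\le\operatorname{Re}s\le1-\Lambda$, the numbers $|H(s)|$ and $|H(s+1)|$ are comparable by (2.14), and
$$
1\le|W(s+1)/W(s)|^2\le\prod_l(1+3|s-\zeta_l|^{-2}).
$$
Consequently,
$$
|W|\le\Lambda^C|H|\ \text{ on }\Pi,\qquad|H|\le\Lambda^C|W|\ \text{ on }\{s\in\Pi:\min_l|s-\zeta_l|\ge1\}.\tag{2.15}
$$

*Step 3. A functional that acts as the delay $\tau$.* Let $\gamma$ be the arc $\eta=re^{i\phi}$, $-\pi/4\le\phi\le\pi/4$, and define
$$
\mathcal D(f)=\int_\gamma f(1-\eta)\,\omega(\eta)\,d\eta,\qquad\omega(\eta)=\frac1{i\sqrt{4\pi\tau}}\exp\frac{\eta^2+\eta^4}{4\tau}.
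$$
Then $\mathcal D(e_s)=\Phi(s)-\Psi(z)\coth z$, where
$$
\Phi(s)=\int_\gamma\cosh(\eta z)\,\omega\,d\eta,\qquad\Psi(z)=\int_\gamma\sinh(\eta z)\,\omega\,d\eta.
$$
The function $\Phi$ is entire in $s$. For $|\eta|=r$ and $y=\operatorname{Re}\eta^2$,
$$
\operatorname{Re}(\eta^2+\eta^4)=y+2y^2-r^4.\tag{2.16}
$$

Let $|s|\le\Lambda^{3/2}$. Deform $\gamma$ into the segment $[-ir,ir]$ and two arcs of $|\eta|=r$ on which $y\le0$. By (2.16), the arcs contribute $O(e^{-c\Lambda})$. Since $\omega$ is even,
$$
\Psi(z)=O(e^{-c\Lambda})\qquad(|s|\le\Lambda^{3/2}).\tag{2.17}
$$
In $\Phi$, put $\eta=iv$, replace $\cos vz$ by $e^{-ivz}$, and translate the segment by $-2i\tau z=O(\Lambda^{-1/4})$. This gives
$$
e^{\tau s}\Phi(s)=\frac1{\sqrt{4\pi\tau}}\int_{-r}^r\exp\frac{-v^2+(v-2i\tau z)^4}{4\tau}\,dv+O(e^{-c\Lambda}).
$$
Here $|v-2i\tau z|^4\le v^2/2+128\tau^4|s|^2$. So $e^{\tau s}\Phi(s)$ is bounded for $|s|\le\Lambda^{3/2}$. Rescaling $v$ by $\sqrt\tau$ and using dominated convergence, we also get
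$$
e^{\tau s}\Phi(s)\to1\quad\text{uniformly for }|s|\le\Lambda^{4/3}.\tag{2.18}
$$

If $s\in\ell$ and $|s|\ge\Lambda^{3/2}$, deform $\gamma$ instead into the two radii $\eta=\rho e^{\pm i\pi/4}$. There, (2.4) gives
$$
|e_s(1-\eta)\omega(\eta)|\le C\sqrt\Lambda\exp\big(\rho\Lambda^{1/4}-\rho^4\Lambda/(4\theta')\big)\le C\sqrt\Lambda.
$$
The two ranges together yield
$$
|\mathcal D(e_s)|\le C\sqrt\Lambda\quad\text{on all of }\ell.\tag{2.19}
$$

*Step 4. Interpolation.* Choose $X\in[\Lambda^{5/4},2\Lambda^{5/4}]$ with $|X\pm\xi_l|\ge2$ for all $l$. Let $g=(H-P)/\Phi$. Let $Q$ be the polynomial of degree less than $n$ with $Q(\zeta_l)=g(\zeta_l)$ when $|\xi_l|<X$, and $Q(\zeta_l)=0$ otherwise.

Given $s\in\ell$, choose $X'\in\{X-1,X+1\}$ at distance at least $1$ from $|\operatorname{Im}s|$. We claim that, uniformly in $s\in\ell$,
$$
Q(s)=g(s)\mathbf 1_{\{|\operatorname{Im}s|<X'\}}+O(\Lambda^{-\infty})|H(s)|.\tag{2.20}
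$$
Let $\Gamma$ be the boundary of the rectangle $|\operatorname{Re}\zeta+\Lambda|\le X$, $|\operatorname{Im}\zeta|\le X'$. By (2.18), $|\Phi(\zeta)|^{-1}\le2e^{\tau\operatorname{Re}\zeta}$ in this rectangle. The residue theorem gives Hermite's formula
$$
Q(s)=g(s)\mathbf 1_{\{|\operatorname{Im}s|<X'\}}-\frac{W(s)}{2\pi i}\int_\Gamma\frac{g(\zeta)}{W(\zeta)}\frac{d\zeta}{\zeta-s}.
$$
By (2.15), it suffices to show that the integral is $O(\Lambda^{-\infty})$. Let $\Gamma_1$ be the part of $\Gamma$ in $\operatorname{Re}\zeta\ge-(1+\varepsilon_0)\Lambda$, and let $\Gamma_2$ be the rest.

On $\Gamma_1$ we have $|H/W|\le\Lambda^C$. In $\Pi$ this is (2.15). As we move to the left from $\ell$, $|H|$ decreases by (2.13), while $|W|$ increases. By (2.11), $h=O(\Lambda^{-\infty})$ on $\Gamma_1$, and
$$
|g/W|\le\Lambda^C|h(\zeta)|e^{\tau\operatorname{Re}\zeta}=O(\Lambda^{-\infty}).
$$
The last equality uses $\theta'<\theta$ on the right side of the rectangle, and $X'/\Lambda\ge c\Lambda^{1/4}$ on the horizontal sides.

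On $\Gamma_2$ we treat $H/\Phi$ and $P/\Phi$ separately. For the first, move $\Gamma_2$ to the vertical segment on $\operatorname{Re}\zeta=-(1+\varepsilon_0)\Lambda$. No pole is crossed. On this segment, with $\xi=\operatorname{Im}\zeta$,
$$
|H(\zeta)|\le e^{-c\Lambda/\sqrt X}|H(-\Lambda+i\xi)|,\qquad|W(\zeta)|\ge|W(1-\Lambda+i\xi)|\ge\Lambda^{-C}|H(-\Lambda+i\xi)|,
$$
by (2.13)–(2.15). Since $\Lambda/\sqrt X\ge c\Lambda^{3/8}$, this contribution is $O(\Lambda^{-\infty})$.

For the second, let $\zeta\in\Gamma_2$ and $y=-\Lambda-\operatorname{Re}\zeta\ge\varepsilon_0\Lambda$. The mirror point $\zeta^*=\zeta+2y$ lies on $\Gamma_1\cap\Pi$. Hence $|W(\zeta)|=|W(\zeta^*)|\ge\Lambda^{-C}|P(\zeta^*)|$. Moreover,
$$
\Big|\frac{P(\zeta)}{P(\zeta^*)}\Big|^2=\prod_{j\le n}\Big(1-\frac{4y(\lambda_j-\Lambda)}{|\zeta^*+\lambda_j|^2}\Big)\le\exp\Big(-4y\sum_{j\le n}\frac{\lambda_j-\Lambda}{|\zeta^*+\lambda_j|^2}\Big).
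$$
We have $|\zeta^*+\lambda_j|\ge X/2$, so the negative terms of the sum total $O(\Lambda^{3/2}/X^2)=o(X^{-1/2})$. The terms with $X\le\lambda_j\le2X$, which all have $j\le n$, total at least $cX^{-1/2}$. Thus $|P/W|\le\Lambda^Ce^{-c\Lambda^{3/8}}$ on $\Gamma_2$, and (2.20) follows.

We deduce that
$$
1+\mathcal D(e_s)\frac{Q(s)}{P(s)}=G(s)(1+o(1))\quad\text{uniformly on }\ell.\tag{2.21}
$$
For $|\operatorname{Im}s|<X'$, use (2.20), (2.12) and $\mathcal D(e_s)=\Phi(s)(1+O(e^{-c\Lambda}))$. For the other $s$, use (2.20), (2.19) and $G=1+O(\Lambda^{-\infty})$.

*Step 5. The kernel.* Write $Q/P=\sum_{j\le n}c_j/(s+\lambda_j)$. Lagrange's formula for $Q$, together with (2.12), $|\zeta_l|\le Cn^3$, $|W'(\zeta_l)|\ge1$ and $|P'(-\lambda_j)|\ge1$, gives
$$
|c_j|\le e^{Cn\log\Lambda}=e^{o(\Lambda)}.
$$
For odd entire $f$, define
$$
V_jf(\zeta)=\int_0^\zeta\frac{\sin j\pi(\zeta-v)}{j\pi}f(v)\,dv,\qquad\mathcal F(f)=-\sum_{j\le n}c_j\,\mathcal D(V_jf).
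$$
The function $V_jf$ solves $u''+\lambda_ju=f$ with zero Cauchy data at $0$, so
$$
V_je_s=\frac{e_s-\varphi_{-\lambda_j}/d(s)}{s+\lambda_j}.
$$
By (2.17), $|\mathcal D(\varphi_{-\lambda_j})|=|\Psi(ij\pi)|/(j\pi)=O(e^{-c\Lambda})$. By (2.4), $|1/d|\le C\sqrt\Lambda$ on $\ell$. Hence (2.21) and (2.12) give
$$
1-\mathcal F(e_s)=G(s)(1+o(1))\quad\text{uniformly on }\ell.\tag{2.22}
$$

Now let $K=T\Lambda$, $\|f\|_{(K)}\le1$ and $\eta\in\gamma$. Compute $V_jf(1-\eta)$ along $[0,1-r]$ followed by the arc from $1-r$ to $1-\eta$. By (2.8), $w\ge(1-\varepsilon)\kappa\operatorname{Re}\eta^2$ on this path. Lemma 2.2(a) and (2.16) yield
$$
|V_jf(1-\eta)|\le Ce^{\pi n}e^{-(1-\varepsilon)^2\kappa K\operatorname{Re}\eta^2},\qquad|\omega(\eta)|\le C\sqrt\Lambda\exp\frac{(1+2r^2)\operatorname{Re}\eta^2-r^4}{4\tau}.
$$
By (2.7), the product is $O(e^{-c\Lambda})$. Therefore $|\mathcal F(f)|\le e^{-c\Lambda}\|f\|_{(K)}$ for every odd entire $f$.

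Lemma 2.2(b) gives $k\in L^2(a,b)$ with $\|k\|\le e^{T\Lambda}$ and $L_k(s)=\mathcal F(e_s)+O(e^{-c\Lambda})$ on $\ell$. By (2.22) and (2.12), $k$ satisfies (2.5). Lemma 2.1 shows that $\operatorname{Re}k$ is the required kernel. ∎

## 3. Lower bounds for the linear equation

In this section $b<1$, and $\Lambda$ is no longer of a special form. We work with sequences of kernels and omit the index; limits and $o(\cdot)$ refer to the sequence.

Put $|k|_*=\|A_0^{-1}k\|\le\|k\|$. If $f$ is odd and $\chi$ is an even cutoff in $(-1,1)$ equal to $1$ near $E$, then $\langle k,f\rangle=\langle A_0^{-1}k,(\chi f)''\rangle$. So for each symmetric real neighborhood $O$ of $E$,
$$
|\langle k,f\rangle|\le C_O|k|_*\|f\|_{C^2(O)}.\tag{3.1}
$$
Take $O=(-b',b')$ with $b<b'<1$. If $|k|_*\le e^K$ and $K\ge1$, we obtain
$$
|\Delta_k(s)|\le C(1+|s|)e^{K+\operatorname{Re}z}\ \ (s\in\mathbb C),\qquad|L_k(s)|\le e^{-c|z|}\ \ (|s|\ge C_0K^2,\ |\arg s|\le\tfrac{3\pi}4).\tag{3.2}
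$$
By Hadamard's theorem, $\Delta_k'/\Delta_k=\sum_j(s-s_j)^{-1}$, summed over the zeros. Hence
$$
\operatorname{Re}(\Delta_k'/\Delta_k)\ge0\quad\text{in every zero-free half-plane }\operatorname{Re}s>x_0.\tag{3.3}
$$

**Lemma 3.1.** *Suppose that $K\to\infty$, $|k|_*\le e^K$, and $\Delta_k$ has no zero in $\operatorname{Re}s>0$. Then $\sup_{\operatorname{Re}s\ge0}|L_k(s)|\le e^{o(K)}$.*

*Proof.* The functions $v(\sigma)=K^{-1}\log|\Delta_k(K^2\sigma)|$ are harmonic in $\operatorname{Re}\sigma>0$. By (3.2), they are locally bounded above, and they converge to $\operatorname{Re}\sqrt\sigma$ where $|\sigma|>C_0$. By Harnack compactness and unique continuation, they converge to it locally uniformly in the half-plane.

By (3.3), $v$ is nondecreasing along horizontal lines. So for each $\varepsilon>0$,
$$
v(\sigma)\le v(\sigma+\varepsilon)\le\operatorname{Re}\sqrt\sigma+\sqrt\varepsilon+o(1),
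$$
uniformly for $\operatorname{Re}\sigma\ge0$, $|\sigma|\le C_0$. Since $|d(s)|\ge ce^{\operatorname{Re}z}/(1+|z|)$ for $\operatorname{Re}s\ge0$, this proves the claim for $|s|\le C_0K^2$. The other $s$ are covered by (3.2). ∎

**Proposition 3.1.** *If $\Lambda\to\infty$ and $\Delta_k$ has no zero in $\operatorname{Re}s>-\Lambda$, then $\liminf\Lambda^{-1}\log|k|_*\ge T_{a,b}$.*

*Proof.* Suppose that $T>0$ and that $|k|_*\le e^K$ along a subsequence, with $K=T\Lambda$. Put $\theta=1/(4\kappa T)$. By (2.6), it suffices to prove (2.2) for this $\theta$.

*Step 1. The window forces a delay.* Consider the Cauchy transform
$$
\mathcal C(\zeta)=\int_a^bk(x)\Big(\frac1{\zeta-x}-\frac1{\zeta+x}\Big)dx.
$$
On the side $\operatorname{Re}\zeta+\operatorname{Im}\zeta=1$ of $\Omega$,
$$
\mathcal C(\zeta)=2\int_0^{\infty e^{-i\pi/4}}e^{-\zeta z}\sinh z\;L_k(z^2)\,dz,\qquad|e^{-\zeta z}\sinh z|\le1.
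$$
Lemma 3.1 and (3.2) give $|\mathcal C|\le e^{o(K)}$ on this side, and by symmetry on all of $\partial\Omega$. By (3.1), $|\mathcal C|\le C_\delta e^K$ on the level set $\{w=1-\delta\}$. Apply the maximum principle in $\{w<1-\delta\}$ and let $\delta\to0$. We get
$$
\log|\mathcal C|\le Kw+o(K)\quad\text{uniformly on compact subsets of }\overline\Omega\setminus E.\tag{3.4}
$$

Fix $\varepsilon>0$, and then a small $\varrho>0$. Let $\operatorname{Re}s\ge0$ and $\varrho K^2\le|s|\le3\varrho K^2$, and put $\eta_0=z/(2\kappa K)$. We use
$$
L_k(s)\sinh z=\frac1{4\pi i}\oint\mathcal C(\zeta)e^{\zeta z}d\zeta,
$$
integrating over the boundary of $\Omega\cap\{\operatorname{Re}\zeta<1-\operatorname{Re}\eta_0\}$. With $\zeta=1-\eta$, the integrand has modulus at most
$$
\exp\big(\operatorname{Re}z+K[w(1-\eta)-2\kappa\operatorname{Re}(\eta\eta_0)]+o(K)\big).
$$

On the vertical side, $\operatorname{Re}(\eta-\eta_0)^2\le0$ and $|\eta|\le\sqrt2|\eta_0|$. By (2.6), the bracket is then at most $-\kappa\operatorname{Re}\eta_0^2+\frac\varepsilon2\kappa|\eta_0|^2$ if $\varrho$ is small. On the other sides, $w=0$, $|\operatorname{Im}\eta|\le\operatorname{Re}\eta$ and $\operatorname{Re}\eta\ge\operatorname{Re}\eta_0$, so
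$$
2\operatorname{Re}(\eta\eta_0)\ge2\operatorname{Re}\eta_0\,(\operatorname{Re}\eta_0-|\operatorname{Im}\eta_0|)\ge\operatorname{Re}\eta_0^2.
$$
Since $\kappa K\eta_0^2=\theta s/\Lambda$, we conclude that eventually
$$
\log|L_k(s)|\le-\frac\theta\Lambda(\operatorname{Re}s-\varepsilon|s|)\qquad(\operatorname{Re}s\ge0,\ \varrho K^2\le|s|\le3\varrho K^2).\tag{3.5}
$$

*Step 2. Passage to the scale $|s|\sim\Lambda$.* Put
$$
m(\sigma)=\sqrt\Lambda\,\frac{\Delta_k'}{\Delta_k}(\Lambda\sigma),\qquad m_0(\sigma)=\sqrt\Lambda\,\frac{d'}d(\Lambda\sigma).
$$
Since $d'/d=\coth z/(2z)-1/(2s)$, we have $m_0\to1/(2\sqrt\sigma)$ uniformly on $\operatorname{Re}\sigma\ge1$. By (3.3), $\operatorname{Re}m\ge0$ on $\operatorname{Re}\sigma>-1$, and $m$ is real on the real axis. The Carathéodory and Harnack inequalities give
$$
|m(\sigma)|\le Cm(0)|\sigma|^2\ \ (\operatorname{Re}\sigma\ge1),\qquad m(\sigma)\ge\frac{m(0)}{1+\sigma}\ \ (\sigma>0).\tag{3.6}
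$$
So, for a fixed large $C_1$, the function
$$
F(\sigma)=\frac{m(\sigma)-m_0(\sigma)}{C_1(1+m(0))\sigma^2}
$$
satisfies $|F|\le1$ on $\operatorname{Re}\sigma\ge1$.

Consider the half-disc $\operatorname{Re}\sigma>1$, $|\sigma-1|<R$, where $R=2\varrho K^2/\Lambda=2\varrho T^2\Lambda$. The subharmonic function $\log|F|+\theta(\operatorname{Re}\sigma-1)$ is at most $0$ on the diameter. On the semicircle it is eventually at most $3\theta\varepsilon R$. Where $\operatorname{Re}\sigma\le3\varepsilon R$, this follows from $|F|\le1$. Elsewhere it follows from (3.5), the identity
$$
(m-m_0)(\sigma)=-\sqrt\Lambda\,\frac{L_k'}{1-L_k}(\Lambda\sigma),
$$
and Cauchy's estimate on the unit disc about $\Lambda\sigma$.

The harmonic measure of the semicircle at a fixed point is $O(1/R)$. Letting $\Lambda\to\infty$ and then $\varepsilon\to0$, we obtain
$$
\limsup|F(\sigma)|\le e^{-\theta(\operatorname{Re}\sigma-1)}.\tag{3.7}
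$$

The numbers $m(0)$ are bounded. Otherwise (3.6) would give $\limsup|F(\sigma)|\ge1/(C_1\sigma^2(1+\sigma))$ for real $\sigma>1$, which contradicts (3.7) for large $\sigma$. A subsequence of $m$ therefore converges locally uniformly on $\operatorname{Re}\sigma>-1$ to a function $m_\infty$ with $\operatorname{Re}m_\infty\ge0$ and
$$
\Big|m_\infty(\sigma)-\frac1{2\sqrt\sigma}\Big|\le C|\sigma|^2e^{-\theta\operatorname{Re}\sigma},\qquad\operatorname{Re}\sigma>1.\tag{3.8}
$$

*Step 3. Positivity.* Let $f\in C_c^\infty(0,\theta)$ be real. Put $\phi(t)=\int f(t+t')f(t')\,dt'$ and $\tilde\phi(\sigma)=\int e^{\sigma t}\phi(t)\,dt$. Then $\phi$ is even with compact support in $(-\theta,\theta)$, and $\tilde\phi\ge0$ on $i\mathbb R$.

For $0<y<1$, the function $m_\infty$ grows at most polynomially in $\operatorname{Re}\sigma\ge-y$, and
$$
\operatorname{Re}\frac1{2\pi i}\int_{\operatorname{Re}\sigma=-y}m_\infty(\sigma)\tilde\phi(\sigma+y)\,d\sigma\ge0.
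$$
Move the line of integration to the right. By (3.8), the contribution of $m_\infty-1/(2\sqrt\sigma)$ tends to zero. Since $1/(2\sqrt\sigma)$ is the Laplace transform of $(4\pi t)^{-1/2}$, we are left with
$$
\int_0^\infty(4\pi t)^{-1/2}e^{yt}\phi(t)\,dt\ge0.
$$
Letting $y\to1$ gives (2.2). ∎

*Proof of Theorem 2.1(ii).* Since $\alpha\ge0$, it suffices to treat $\alpha=0$. Suppose that $T>0$ and $\sup_{t\ge T}\|e^{tA_k}\|\to0$ along a sequence of kernels. We show that $T\ge T_{a,b}$.

The function $\Delta_k$ is nonconstant and of order less than one, so $A_k$ has eigenvalues. Let $s_0=z_0^2$ be one with largest real part. Put $\Lambda=-\operatorname{Re}s_0$ and $K=\log|k|_*$. Then $\Lambda\to\infty$, because $e^{-\Lambda T}\le\|e^{TA_k}\|$. Proposition 3.1 gives
$$
K\ge(T_{a,b}-o(1))\Lambda.\tag{3.9}
$$
In particular $\Lambda=O(K)$, and (3.2) then implies $|s_0|\le C_0K^2$.

By (2.1), the operator $\mathcal R(s)=\Delta_k(s)(s-A_k)^{-1}$ is given by
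$$
\mathcal R(s)f=\Delta_k(s)R_0(s)f+\langle R_0(s)k,f\rangle\varphi_s.\tag{3.10}
$$
It is entire, since the residues at $-\lambda_j$ cancel by $\Delta_k(-\lambda_j)=-\langle k,\varphi_{-\lambda_j}\rangle$. Outside the unit discs about the points $-\lambda_j$, we have $\|R_0(s)\|\le1$ and $\|R_0(s)k\|\le(1+|s|)e^K$. Using (3.2), and the maximum principle inside these discs, we get
$$
\|\mathcal R(s)\|\le C(1+|s|)e^{K+\operatorname{Re}z},\qquad s\in\mathbb C.
$$

Consider $Z(s)=e^{TA_k}\mathcal R(s)$ on the domain $|s-s_0|<K^{3/2}$, $\operatorname{Re}s<1$. There $\operatorname{Re}z=\operatorname{Re}z_0+O(K^{3/4})$, so
$$
\log\|Z\|\le\operatorname{Re}z_0+K+o(K).
$$
On the straight part of the boundary, $Z(s)=\Delta_k(s)\int_0^\infty e^{-st}e^{(T+t)A_k}dt$, and Lemma 3.1 gives the better bound $\log\|Z\|\le\operatorname{Re}z_0+o(K)$. This part is at distance $O(K)$ from $s_0$, so its harmonic measure at $s_0$ tends to $1$. Since $\log\|Z\|$ is subharmonic,
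$$
\log\|Z(s_0)\|\le\operatorname{Re}z_0+o(K).\tag{3.11}
$$

On the other hand, (3.10) gives $\mathcal R(s)(s-A_0)v=\Delta_k(s)v+\langle k,v\rangle\varphi_s$ for all $s$ and all $v\in D(A_0)$. Take $v=A_0^{-2}k$ and $f=(s_0-A_0)v$. Then
$$
Z(s_0)f=e^{s_0T}e^{2K}\varphi_{s_0},\qquad\|f\|\le(1+|s_0|)e^K.
$$
From $e^z=\varphi_s'(1)+z\varphi_s(1)$ and $\varphi_s''=s\varphi_s$, we get $e^{\operatorname{Re}z}\le C(1+|s|)^{3/2}\|\varphi_s\|$. Hence
$$
\log\|Z(s_0)\|\ge\operatorname{Re}z_0+K-\Lambda T-O(\log K).
$$
With (3.11), this yields $\Lambda T\ge(1-o(1))K$. Now (3.9) gives $T\ge T_{a,b}$. ∎

*End of the proof of Theorem 2.2.* The lower bound for $\mathcal K$ follows from Proposition 3.1, since $|k|_*\le\|k\|$. If the lower bound for $\mathcal M$ failed, there would be $0<T'<T<T_{a,b}$ and kernels with $\|e^{tA_k}\|\le e^{-\Lambda(t-T')}$ along a sequence $\Lambda\to\infty$. Then $\sup_{t\ge T}\|e^{tA_k}\|\to0$, contrary to Theorem 2.1(ii). ∎

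## 4. Stabilization of the nonlinear equation

By a solution of (1.1)–(1.2) we mean a function $u$, continuous with values in $L^2(0,1)$, such that $t^{1/8}\|u(t)\|_{L^4}$ is locally bounded up to $t=0$ and
$$
u(t)=S_k(t)u_0-\beta\int_0^tS_k(t-t')u(t')^2\,dt'.\tag{4.1}
$$

**Theorem 4.1.** *Let $\alpha,\beta\ge0$ and $0\le a<b\le1$.*

*(i) If $T>T_{a,b}$, then for every sufficiently large $\mu$ there are a kernel $k$ and $\delta>0$ such that, for $\|u_0\|\le\delta$, problem (1.1)–(1.2) has a unique global solution, and*
$$
\|u(t)\|\le e^{-\mu(t-T)}\|u_0\|,\qquad t\ge0.
$$

*(ii) If $0<T<T_{a,b}$, there is $\varepsilon>0$ with the following property. For no kernel $k$ and no $\delta>0$ are all solutions with $\|u_0\|\le\delta$ global with $\sup_{t\ge T}\|u(t)\|\le\varepsilon\|u_0\|$.*

In $H^1(0,1)$ the data must be compatible with the boundary conditions. Let
$$
I_k=\{u\in H^1(0,1):u(0)=0,\ u(1)=\langle k,u\rangle\}.
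$$

**Theorem 4.2.** *For $\mu,k,\delta$ as in Theorem 4.1(i), there is $C$ such that $\|u(t)\|_1\le Ce^{-\mu t}\|u_0\|_1$ whenever $u_0\in I_k$ and $\|u_0\|\le\delta$.*

The proofs use the standard fixed point method. Constants may now depend on $k$ and $\mu$.

*Proof of Theorem 4.1.* Apply Theorem 2.1(i) with a time in $(T_{a,b},T)$ and the rate $\mu+1$. For large $\mu$, the resulting kernel satisfies $\|S_k(t)\|\le\frac12e^{-\mu(t-T)}$.

Put $\rho(t)=\min(t,1)$. Analyticity of the semigroup, the inclusion $D(A_k)\subset H^2$ and the Gagliardo–Nirenberg inequality give
$$
\|S_k(t)f\|+\rho(t)^{1/8}\|S_k(t)f\|_{L^4}+\rho(t)^{1/2}\|S_k(t)f\|_1\le Ce^{-(\mu+1)t}\|f\|.
$$
Let $[u]=\sup_{t>0}e^{\mu t}\big(\|u(t)\|+\rho(t)^{1/8}\|u(t)\|_{L^4}\big)$. Then $\|u(t)v(t)\|\le\rho(t)^{-1/4}e^{-2\mu t}[u][v]$, and therefore
$$
\Big\|\int_0^tS_k(t-t')u(t')v(t')\,dt'\Big\|_1\le Ce^{-\mu t}[u][v].\tag{4.2}
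$$
For small $\|u_0\|$, the right side of (4.1) is thus a contraction on a ball $[u]\le C\|u_0\|$. Its fixed point satisfies
$$
\|u(t)-S_k(t)u_0\|_1\le Ce^{-\mu t}\|u_0\|^2.\tag{4.3}
$$
On $[0,t_0]$, the constant in (4.2) is $O(t_0^{1/4})$ as $t_0\to0$, which gives uniqueness. This proves (i) for small $\delta$.

For an arbitrary kernel, the same contraction on a bounded time interval gives $u(t)=S_k(t)u_0+O(\|u_0\|^2)$ for each fixed $t$. The estimate in (ii) would then imply $\sup_{t\ge T}\|S_k(t)\|\le\varepsilon$. Theorem 2.1(ii) excludes this for small $\varepsilon$. ∎

*Proof of Theorem 4.2.* Choose a smooth $\chi$ with $\chi(0)=0$, $\chi(1)=1$ and $\langle k,\chi\rangle=0$. The map $u\mapsto u-\langle k,u\rangle\chi$ is an automorphism of each of $L^2$, $H^1$ and $H^2$. It takes $D(A_k)$ onto $H^2\cap H_0^1$ and $I_k$ onto $H_0^1$.

Hence $I_k$ is the interpolation space $[L^2,D(A_k)]_{1/2}$, and $\|S_k(t)u_0\|_1\le Ce^{-\mu t}\|u_0\|_1$ on $I_k$. Now use (4.3). ∎

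## 5. Examples

Take first the data of [13]: $\alpha=30$, $\beta=0.3$ and the window $(a,1)$. Here $T_{a,1}=0$. For every $a<1$, Theorems 4.1 and 4.2 give local stabilization at any rate. The breakdown observed near $a=0.25$ is therefore a property of the particular truncated kernel used there.

For the window $(0,1/2)$ we have $p=\sqrt2-1$ and $q=1$, so $T_{0,1/2}\approx0.099/\theta_*$. The two halves of the rod thus behave differently. From the right half, the rate $\mu$ costs at most $e^{C\sqrt\mu}$. From the left half, it costs $e^{(T_{0,1/2}+o(1))\mu}$.

Formula (2.3) also gives
$$
T_{a,b}\sim\frac{\pi(1-b)^2}{8\theta_*}\quad(b\to1,\ a\text{ fixed}),\qquad T_{a,b}\sim\frac p{2\varpi^2\theta_*}\log\frac1{b-a}\quad(a\to b,\ b<1\text{ fixed}).
$$
The settling time grows quadratically with a small distance to the actuator, and only logarithmically as the window shrinks.

## 6. Appendix

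**Lemma 6.1.** $1/2\le\theta_*\le3$.

*Proof.* The function equal to $e^tt^{-1/2}-\sqrt{2e}$ on $(0,1/2]$, and to $0$ for $t>1/2$, is convex and integrable. Its even extension is positive definite by Pólya's criterion. Adding the constant $\sqrt{2e}$ gives (2.2) for $\theta=1/2$.

For $\theta=3$, the form (2.2) is continuous on $L^2(0,3)$. Its value at $f(t)=t-3/2$ is a positive multiple of
$$
\int_0^1\frac{e^{3v}}{\sqrt v}(1-3v+2v^3)\,dv=\sum_{j\ge0}\frac{3^j}{j!}\,\frac{12(1-2j)}{(2j+1)(2j+3)(2j+7)}<\frac47-\frac4{15}-\frac{162}{385}<0.\qquad∎
$$

**Lemma 6.2.** *For $b<1$, the relations (2.6) hold, with $\kappa>0$.*

*Proof.* By the Schwarz–Christoffel formula, $\zeta\mapsto\operatorname{sl}(\varpi\zeta/2)$ is an odd conformal map of $\Omega$ onto the unit disc. Put
$$
Y(\zeta)=\frac{1-\operatorname{sl}^2(\varpi\zeta/2)}{1+\operatorname{sl}^2(\varpi\zeta/2)}=\operatorname{sl}^2\frac{\varpi(1-\zeta)}2,
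$$
where the second equality is the classical complement formula for $\operatorname{sl}$. Then $Y$ maps $\Omega$ properly onto the right half-plane, and $Y^{-1}([p,q])=E$.

The integral $I(Y)=\int_0^Y((p^2-t^2)(q^2-t^2))^{-1/2}dt$ maps the first quadrant onto a rectangle. The imaginary half-axis goes to the side $\operatorname{Re}I=0$, and $[p,q]$ goes to the side $\operatorname{Re}I=I(p)$. Reflecting in the real axis, we obtain $w=\operatorname{Re}I(Y)/I(p)$.

Near $\eta=0$, $I(Y(1-\eta))$ is an odd power series in $\eta^2$ with real coefficients and first term $\varpi^2\eta^2/(4pq)$. Hence
$$
w(1-\eta)=\kappa\operatorname{Re}\eta^2\,(1+O(|\eta|^4)),\qquad\kappa=\frac{\varpi^2}{4pq\,I(p)}.
$$
Comparison with (2.3) finishes the proof. ∎

The last lemma uses Krein's theorem [16]: *if $F$ is continuous on $(-l,l)$ and the kernel $F(t-t')$ is positive semidefinite on $(0,l)$, then $F$ is the restriction of the Fourier transform of a finite positive measure.*

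**Lemma 6.3.** *For $0<\theta<\theta_*$ there is a real $\psi\in C_c^\infty([0,\infty))$, equal to $1$ on $[0,\theta]$, that satisfies (2.9).*

*Proof.* Choose $\lambda>1$ and $\theta_1>\theta$ with $\lambda\theta_1<\theta_*$. By scaling, $F_0(t)=e^{\lambda|t|}|t|^{-1/2}$ defines a nonnegative form on intervals of length $\theta_1$. Fix an even $\chi\in C_c^\infty(\mathbb R)$ equal to $1$ on $[-\theta_1,\theta_1]$.

Let $J$ be the convolution square of a smooth even probability density supported in $[-\varepsilon,\varepsilon]$, where $4\varepsilon<\theta_1-\theta$. Then $0\le\widehat J\le1$. By Krein's theorem, $J*F_0$ agrees on $|t|<\theta_1-2\varepsilon$ with a real, even, continuous positive definite function $F$ on $\mathbb R$. Set
$$
F_1=J*F+\chi F_0-J*J*(\chi F_0).
$$
This function equals $F_0$ near $[-\theta,\theta]$. It is smooth away from $0$, and each of its derivatives is bounded at infinity.

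The Fourier transform $\nu$ of $F_1$ is a finite positive measure plus $(1-\widehat J^{\,2})\widehat{\chi F_0}$. We have $\widehat{\chi F_0}(\xi)\sim\sqrt{2\pi}|\xi|^{-1/2}$ at infinity, and $\widehat J\to1$ locally uniformly as $\varepsilon\to0$. So the negative part $\nu_-$ is supported in a fixed interval, and its mass tends to zero. Testing $F_1$ against a fixed nonnegative bump function in $(-\theta,\theta)$ shows that $\int(1+\xi^2)^{-1}d\nu_+\ge c>0$, uniformly for small $\varepsilon$.

Let $F_2=e^{-(\lambda-1)|t|}F_1$. Its transform is a Poisson integral of $\nu$, so
$$
\widehat{F_2}(\xi)\ge\frac1{1+\xi^2}\Big(c\int\frac{d\nu_+(\xi')}{1+\xi'^2}-C\nu_-(\mathbb R)\Big)\ge\frac c{1+\xi^2}
$$
once $\varepsilon$ is small. Fix such an $\varepsilon$.

The function $F_2$ and its derivatives decay exponentially. Replacing $F_2$ by $F_3(t)=\chi(t/M)F_2(t)$ therefore changes the transform by $o(1)(1+\xi^2)^{-1}$ as $M\to\infty$. For large $M$ we have $\widehat{F_3}>0$, and $\psi(t)=e^{-t}\sqrt t\,F_3(t)$ has the required properties. ∎
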